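# A Short Convergence Proof for the Surrogate Sampler in Variational Transdimensional Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational transdimensional inference can draw models from the softmax of a Gaussian process (GP) surrogate while the flow parameters are being optimized. The main theorem of Davies, Mackinlay, Oliveira and Sisson asserts that this sampler has Kullback–Leibler (KL) error $O_{\mathbb P}(t^{-1/2})$ whenever the parameters converge. We show that this is false as stated: convergence alone implies no rate. We then give a short proof of a corrected theorem that accounts for parameter drift. For eventually constant parameters, the only case to which the original counting argument applies, the error is at most $t^{-1+o(1)}$ almost surely. For smooth priors, the claimed bound holds if the parameters converge at rate $t^{-a}$ with $a>1/4$, and it can fail for every $a<1/4$.

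## 1 Introduction

Variational inference over a finite family of models $\mathcal M$ must learn both a distribution over models and the parameters $\phi$ of a within-model approximation. Let $f(m,\phi)$ be the evidence lower bound of model $m$, and let $p$ be the model prior. For a given $\phi$, the best model distribution is proportional to $p(m)e^{f(m,\phi)}$. Since $f$ is costly to evaluate, Davies et al. [1] replace it by a GP upper confidence bound (UCB) learned during the optimization. Their main result (Theorem C.3, restated as Corollary 3.1) bounds the resulting KL error by $O_{\mathbb P}(t^{-1/2})$ after $t$ iterations.

**Background: The original argument:** The proof in [1] bounds the GP variance at $(m,\phi_t)$ using the number of observations made at exactly that point. It requires this number to grow linearly in $t$ (Lemma C.2). The number is zero, however, whenever $\phi_t$ takes a new value. If it is positive for all large $t$, the sequence takes finitely many values and, being convergent, is eventually constant. In addition, the error bound in Lemma C.1 treats the observation locations as fixed, although they depend on earlier noise.

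**Contributions:** The theorem cannot be proved at its stated strength, because it fails already for two models and a linear kernel (Section 3.1). We prove a corrected version and identify the rate of parameter convergence at which the claimed conclusion returns (Section 3.2). The proof consists of two short lemmas and Hoeffding's lemma, and it uses no result of [1]. It is short because the KL error is *quadratic* in the surrogate error. This leaves enough room for a crude bound on the sampling probabilities to replace the original study of their limits.

## 2 Formulating the surrogate sampler

Fix $\Phi\subseteq\mathbb R^d$, a batch size $B\ge1$, a confidence parameter $\beta\ge0$ and a noise parameter $\lambda>0$. At iteration $t=0,1,\dots$, for each $i$ with $Bt<i\le B(t+1)$, the sampler draws $m_i\sim q_t$ and observes
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=(m_i,\phi_t).$$
An optimizer then selects $\phi_{t+1}$. Let $\mu_t$ and $\sigma_t^2$ be the GP regression mean and variance computed from the first $Bt$ observations, with kernel $\kappa$ and noise variance $\lambda$. Define
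$$u_t(m)=\mu_t(m,\phi_t)+\beta\sigma_t(m,\phi_t),$$
$$q_t(m)\propto p(m)e^{u_t(m)},\qquad q_t^*(m)\propto p(m)e^{f(m,\phi_t)},\qquad D_t=D_{\mathrm{KL}}(q_t\,\|\,q_t^*).$$

The *past* consists of $f$ and everything generated so far. Each model is drawn from $q_t$ conditionally on the past. The optimizer may use the whole past, including gradients. The hypotheses of [1], which we keep throughout, are the following.

**Assumption 2.1.**

1. $f\sim\mathcal{GP}(0,\kappa)$, where $\kappa$ is a bounded, continuous, positive-semidefinite kernel on $\mathcal M\times\Phi$.
2. $\mathbb E[e^{s\epsilon_i}\mid\text{past},x_i]\le e^{\lambda s^2/2}$ for all $s\in\mathbb R$.
3. Almost surely, $\phi_t$ converges to some $\hat\phi\in\Phi$.
4. $p(m)>0$ for all $m$.

Theorem C.3 of [1] asserts that Assumption 2.1 implies
$$D_t=O_{\mathbb P}(t^{-1/2}).\tag{1}$$
Here $X_t=O_{\mathbb P}(Y_t)$ means that $X_t/Y_t$ is bounded in probability. In almost sure statements, the constant in $O(\cdot)$ may be random.

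Let $H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$. Write $k_x=\kappa(\cdot,x)$, so that $g(x)=\langle g,k_x\rangle$ for $g\in H$. We measure the recent movement of the parameters by the *drift*
$$\rho_t=\max_{m\in\mathcal M}\ \max_{t/2\le s\le t}\|k_{m,\phi_s}-k_{m,\phi_t}\|.$$
Assumption 2.1 gives $\rho_t\to0$ almost surely, but at no particular speed.

## 3 Formulating a valid convergence guarantee

### 3.1 Failure under slow convergence

**Proposition 3.1.** *Take $\mathcal M=\{0,1\}$ with uniform prior, $\Phi=(-1,1)$, and $f(m,\phi)=Zm\phi$ with $Z\sim\mathcal N(0,1)$. Take independent standard normal noise and $\lambda=1$. For every positive sequence $a_t\to0$, there is a deterministic sequence $0\le\phi_t\le a_t$ such that, for every $\beta$,*
$$\mathbb P\big[D_t\ge a_t^2/800\big]\ge\tfrac12\quad\text{for infinitely many }t.$$

This example satisfies Assumption 2.1. Choosing $a_t=t^{-a}$ with $0<a<1/4$ contradicts (1). Choosing $a_t=r_t^{1/4}$ rules out any other proposed rate $r_t\to0$. Appendix B gives the proof, together with a second counterexample driven by gradient ascent.

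### 3.2 Recovery via control of the drift

Theorem A.3 bounds $D_t$, up to a logarithm, by $t^{\delta-1}+\rho_t^2$ for every $\delta>0$. It applies under either of two regularity assumptions, and it has the following consequences.

**Corollary 3.2.** *Under Assumption 2.1, the bound (1) holds in each of the following cases.*

*(i) Almost surely, $\phi_t$ is eventually constant or, more generally, for every $m$,*
$$\|k_{m,\phi_t}-k_{m,\hat\phi}\|+|f(m,\phi_t)-f(m,\hat\phi)|=O(t^{-1/2}).$$
*In this case $D_t=O(t^{\delta-1})$ almost surely for every $\delta>0$.*

*(ii) The set $\Phi$ is open, the paths of $f$ and the maps $\phi\mapsto k_{m,\phi}\in H$ are $C^2$, and $\|\phi_t-\hat\phi\|=O(t^{-a})$ almost surely for some $a>1/4$. In this case $D_t=o(t^{-1/2})$ almost surely.*

*(iii) The surrogate is an exact posterior in the sense of Assumption A.2, and $\rho_t=O_{\mathbb P}(t^{-1/4})$.*

Case (i) evaluates $f$ at a random point without assuming path regularity, so a version of $f$ must be fixed. Let $K(\phi)$ be the covariance matrix of the vector $f(\cdot,\phi)$. We use a version with $f(\cdot,\phi)\in\operatorname{range}K(\phi)$ for all $\phi$. This is automatic when $K(\phi)$ is invertible. Otherwise, projecting onto the range gives such a version, since at each fixed $\phi$ it almost surely changes nothing.

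Case (i) covers the regime of the original counting argument, for the same kernels and noise, and improves its rate. By Proposition 3.1, the exponent $1/4$ cannot be lowered in (ii) or (iii).

## 4 Related work

The closest work is [1], and we know of no other proof or correction of its theorem. It builds on the KL bounds of Oliveira et al. [2] for a static target and on a repeated-observation variance bound of Steinberg et al. [3].

The ingredients of our proof are known. The quadratic dependence of KL error on reward error underlies the logarithmic regret bounds of Zhao et al. [4] and of Pedramfar and Ravanbakhsh [5]. Those bounds are cumulative, whereas (1) concerns the last iterate. Qing et al. [6] absorb Boltzmann factors $e^{O(\sqrt{\log t})}$ into $t^\delta$, as we do, in their analysis of variance-driven active learning.

Lemma A.1 uses the method of mixtures for ridge regression [7–9], with a finite-dimensional approximation in the manner of Vakili et al. [10]. Lattimore [11] shows, in continuous time, that adaptive designs carry a real cost in such bounds. Variance bounds from nearby observations, as in Lemma A.2, appear in Shekhar and Javidi [12] and Lederer et al. [13]. The Gaussian tail argument in Theorem A.3(b) follows Srinivas et al. [14]. Our contribution is the counterexamples and the combination of these tools into a last-iterate guarantee with a sharp drift exponent.

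## 5 Discussion

The surrogate sampler has two sources of error. The sampling error is of order $t^{-1+o(1)}$, smaller than the bound claimed in [1]. The drift error is absent from that analysis and can decay arbitrarily slowly.

Our results have two limits. Outside the exact-posterior setting, we do not settle the endpoint $a=1/4$, and we need Assumption A.1, which restricts how slowly the parameters may converge for rough kernels. Also, as in [1], convergence of the optimizer is a hypothesis. Its rate must be established separately for any given flow and learning-rate schedule.

## A Theoretical analysis of the surrogate sampler

### A.1 Additional regularity assumptions

Either one of the following assumptions suffices.

**Assumption A.1 (Settling).** Almost surely, there are a finite-dimensional subspace $E\subseteq H$ and a function $h\in H$ such that, for every $m$,
$$\operatorname{dist}(k_{m,\phi_t},E)+|f(m,\phi_t)-h(m,\phi_t)|=O(t^{-1/2}).$$
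Both $E$ and $h$ may depend on the entire run.

**Assumption A.2 (Exact posterior).** Given the past and $x_i$, the noise $\epsilon_i$ is $\mathcal N(0,\lambda)$. Each $\phi_t$ is a function of the observations $(x_i,y_i)_{i\le Bt}$. Either $f$ has continuous paths or the sequence $(\phi_t)$ is deterministic.

### A.2 Ridge regression form of the surrogate

On $H$, define
$$V_n=I+\frac1\lambda\sum_{i\le n}k_{x_i}\otimes k_{x_i},\qquad \|g\|_n^2=\langle g,V_ng\rangle=\|g\|^2+\frac1\lambda\sum_{i\le n}g(x_i)^2.$$
The determinant of $V_n$ is taken on any finite-dimensional subspace containing $k_{x_1},\dots,k_{x_n}$. For $n=Bt$, the Woodbury identity turns the GP regression formulas into
$$V_n\mu_t=\frac1\lambda\sum_{i\le n}y_ik_{x_i},\qquad \sigma_t(x)=\langle k_x,V_n^{-1}k_x\rangle^{1/2}=\sup_{\|g\|_n\le1}|g(x)|.\tag{2}$$
These identities are algebraic, so they hold however the locations were chosen.

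### A.3 Approximation errors under adaptive sampling

**Lemma A.1.** *Under Assumption A.1, $\|\mu_t-h\|_{Bt}=O(\sqrt{\log t})$ almost surely.*

*Proof.* Put $S_n=\lambda^{-1}\sum_{i\le n}\epsilon_ik_{x_i}$ and $Q_n=\langle S_n,V_n^{-1}S_n\rangle$. For $n=Bt$, equation (2) gives
$$V_n(\mu_t-h)=S_n-h+\frac1\lambda\sum_{i\le n}(f-h)(x_i)\,k_{x_i}.$$
Pairing with $\mu_t-h$ and applying Cauchy–Schwarz to each term yields
$$\|\mu_t-h\|_n\le Q_n^{1/2}+\|h\|+\Big(\frac1\lambda\sum_{i\le n}(f-h)(x_i)^2\Big)^{1/2}.$$
The last sum is $O(\log n)$ by Assumption A.1, so it remains to show that $Q_n=O(\log n)$.

Let $K_n$ be the Gram matrix of $x_1,\dots,x_n$, and consider
$$W_n=\int\prod_{i\le n}e^{(\epsilon_i\xi_i-\xi_i^2/2)/\lambda}\,\mathcal N(0,K_n)(d\xi)=\frac{e^{Q_n/2}}{\sqrt{\det V_n}}.$$
For the second equality, write $\xi_i=\langle w,k_{x_i}\rangle$ with $w$ standard normal on the span of the $k_{x_i}$, and complete the square. Given the past and $x_n$, the last factor of the product has mean at most one. The first $n-1$ coordinates of $\xi$ have law $\mathcal N(0,K_{n-1})$. Hence $W_n$ is a nonnegative supermartingale with $W_0=1$, and so it is almost surely bounded. This gives $Q_n\le\log\det V_n+O(1)$.

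By Hadamard's inequality, $\det V_n$ is at most the product of the diagonal entries of $V_n$. Take an orthonormal basis extending one of $E$, and use $\log(1+v)\le v$ for the basis vectors orthogonal to $E$. Then
$$\log\det V_n\le\dim E\cdot\log\Big(1+\frac{n\sup\kappa}\lambda\Big)+\frac1\lambda\sum_{i\le n}\operatorname{dist}(k_{x_i},E)^2=O(\log n).\qquad\square$$

### A.4 Convergence guarantees under drift

**Lemma A.2.** *Suppose that $\max_m|\mu_t(m,\phi_t)|=O(\sqrt{\log t})$ almost surely. Then, for every $m$ and every $\delta>0$, almost surely*
$$\sigma_t(m,\phi_t)\le\rho_t+O(t^{(\delta-1)/2}).$$

*Proof.* We may assume $\delta<1/3$. Since $\sigma_t^2\le\sup\kappa$, we have $\|u_t\|_\infty=O(\sqrt{\log t})$. Therefore, for large $t$,
$$q_t(m)\ge p(m)e^{-2\|u_t\|_\infty}\ge t^{-\delta}.$$

The sums $\sum_{s<t}(\mathbb I[m_{Bs+1}=m]-q_s(m))$ form a martingale with increments in $[-1,1]$. By the Azuma–Hoeffding inequality, their absolute value exceeds $t^{2/3}$ with probability at most $2e^{-t^{1/3}/2}$. This is summable, so almost surely it happens only finitely often. Let $N$ count the iterations $s\in[t/2,t)$ whose first draw is $m$. For large $t$,
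$$N\ge\lfloor t/2\rfloor t^{-\delta}-2t^{2/3}\ge t^{1-\delta}/3.$$

Now let $\|g\|_{Bt}\le1$. Since $\sum_{i\le Bt}g(x_i)^2\le\lambda$, one of these $N$ iterations has $|g(m,\phi_s)|\le\sqrt{\lambda/N}$. Since $\|g\|\le1$, it follows that $|g(m,\phi_t)|\le\rho_t+\sqrt{\lambda/N}$. Take the supremum in (2). $\square$

**Theorem A.3.** *Let Assumption 2.1 hold, and let $\delta>0$.*

*(a) Under Assumption A.1, $D_t=O(t^{\delta-1}+\rho_t^2\log t)$ almost surely.*

*(b) Under Assumption A.2, $D_t=O_{\mathbb P}(t^{\delta-1}+\rho_t^2)$. In particular, $D_t\to0$ in probability.*

*Proof.* Hoeffding's lemma [15] states that $\log\mathbb Ee^{X-\mathbb EX}\le c^2/2$ whenever $|X|\le c$. With $\Delta_t=f(\cdot,\phi_t)-u_t$, it gives
$$D_t=\log\mathbb E_{q_t}e^{\Delta_t}-\mathbb E_{q_t}\Delta_t\le\tfrac12\|\Delta_t\|_\infty^2.\tag{3}$$

(a) Lemma A.1 gives $\|\mu_t\|=O(\sqrt{\log t})$. As $\kappa$ is bounded, Lemma A.2 applies, and we use it with $\delta/2$. By (2),
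$$|\Delta_t(m)|\le\big(\beta+\|\mu_t-h\|_{Bt}\big)\sigma_t(m,\phi_t)+|(f-h)(m,\phi_t)|.$$
The square of the right side is $O\big((t^{\delta/2-1}+\rho_t^2)\log t\big)$. Now apply (3).

(b) Given the observations, $f(m,\phi_t)$ is normal with mean $\mu_t(m,\phi_t)$ and variance $\sigma_t^2(m,\phi_t)$. This is Bayes' rule, in which the probabilities of choosing the locations cancel because they depend only on earlier observations. With the convention $0/0=0$, put
$$\zeta_t=\max_m\frac{|(f-\mu_t)(m,\phi_t)|}{\sigma_t(m,\phi_t)},\qquad\text{so that}\qquad\mathbb P[\zeta_t>r]\le2|\mathcal M|e^{-r^2/2}.$$
Thus $\zeta_t=O_{\mathbb P}(1)$. Taking $r=2\sqrt{\log t}$ and summing over $t$ also gives $\zeta_t=O(\sqrt{\log t})$ almost surely.

If the paths are continuous, then $f(m,\phi_t)$ converges. If $(\phi_t)$ is deterministic, the same tail argument gives $f(m,\phi_t)=O(\sqrt{\log t})$ almost surely. In both cases Lemma A.2 applies. By (3),
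$$D_t\le\tfrac12(\beta+\zeta_t)^2\max_m\sigma_t^2(m,\phi_t)=O_{\mathbb P}(t^{\delta-1}+\rho_t^2).\qquad\square$$

**Remark A.4.** The argument in [1] bounds $D_t$ linearly in $\sigma_t$. It therefore needs the exact rate $\sigma_t^2=O(1/t)$ and sampling probabilities bounded away from zero. It uses a conditional second Borel–Cantelli lemma, limits of the variances, an argument by contradiction, an external variance lemma and a limit $\beta\to\infty$. With (3), the one-line bound $q_t(m)\ge t^{-\delta}$ is enough, and none of those steps is needed.

### A.5 Verification of the sufficient conditions

*Proof of Corollary 3.2.* (i) Write $f(\cdot,\hat\phi)=K(\hat\phi)c$. Then $h=\sum_mc_mk_{m,\hat\phi}$ agrees with $f$ at every $(m,\hat\phi)$. Assumption A.1 holds for this $h$ and $E=\operatorname{span}\{k_{m,\hat\phi}:m\in\mathcal M\}$. Also $\rho_t=O(t^{-1/2})$. Apply Theorem A.3(a).

(ii) Let $E$ be spanned by the vectors $k_{m,\phi}$ and their first partial derivatives at $\phi=\hat\phi$. Let $Jg$ list the values and gradients of a function $g$ at the points $(m,\hat\phi)$. We first find $h\in H$ with $Jh=Jf$, which is immediate if $J$ is surjective on $H$.

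In general, we use the fact that a centered Gaussian element of a separable Banach space lies almost surely in the closure of its RKHS [16]. Apply it to $f$ in $C^1(\mathcal M\times U)$, for each of the countably many closed rational balls $U\subset\Phi$. The RKHS there consists of the restrictions of functions in $H$. One of these balls has $\hat\phi$ in its interior, and $J$ is continuous on the corresponding space. Hence $Jf$ lies in the closure of $JH$, which equals $JH$ by finite dimensionality.

By Taylor's theorem, both terms in Assumption A.1 are now $O(\|\phi_t-\hat\phi\|^2)=O(t^{-1/2})$, and $\rho_t=O(t^{-a})$. Theorem A.3(a) with $\delta=1/4$ gives $D_t=O(t^{-3/4}+t^{-2a}\log t)=o(t^{-1/2})$.

(iii) Apply Theorem A.3(b) with $\delta=1/2$. $\square$

## B Analysis of the counterexamples

Write $\ell(z)=1/(1+e^{-z})$. For two models, Pinsker's inequality reads
$$D_t\ge2\big(q_t(1)-q_t^*(1)\big)^2.\tag{4}$$

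*Proof of Proposition 3.1.* Choose an infinite set $T$ of iterations with $B\sum_{t\in T}a_t^2<1$. Set $\phi_t=a_t$ for $t\in T$, and $\phi_t=0$ otherwise.

Fix $t\in T$ and condition on the first $Bt$ observations, which determine $q_t(1)$. The conditional law of $Z$ is normal with precision at most $1+B\sum_s\phi_s^2<2$. Its density is therefore at most $1/\sqrt\pi$.

We have $q_t^*(1)=\ell(a_tZ)$. On $[-2,2]$, the map $z\mapsto\ell(a_tz)$ has slope at least $a_t\ell'(2)>a_t/10$. Hence the points $z\in[-2,2]$ with $|\ell(a_tz)-q_t(1)|<a_t/40$ form an interval of length at most $1/2$. Averaging over the observations,
$$\mathbb P\big[|q_t^*(1)-q_t(1)|<a_t/40\big]\le\mathbb P[|Z|>2]+\frac1{2\sqrt\pi}<\frac12.$$
The claim follows from (4). $\square$

The bound (1) can also fail when the parameters follow gradients with summable step sizes.

**Proposition B.1.** *Keep the models, prior and noise of Proposition 3.1. Take $\Phi=\mathbb R$ and $f(m,\phi)=m\,g(\phi)$, where $g$ is a centered GP with squared-exponential kernel. There is a deterministic, summable sequence of nonnegative step sizes for which normalized gradient ascent violates (1).*

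*Proof.* The gradient in $\phi$ of $\mathbb E_{m\sim q_t}f(m,\phi)$ has the sign of $g'(\phi)$. Use step size $3^{-j}$ at times $t_1<t_2<\cdots$, to be chosen, and step size zero otherwise. Starting from $\psi_0=0$, the parameter moves at time $t_j$ to
$$\psi_j=\psi_{j-1}+3^{-j}\operatorname{sign}g'(\psi_{j-1}).$$
Almost surely, these points are distinct and converge. Each takes finitely many values, and none depends on the choice of times.

Let $\mathcal G_j$ be generated by the values of $g$ and $g'$ at $\psi_0,\dots,\psi_{j-1}$. Values and derivatives of $g$ at distinct points have nonsingular covariance, because its spectral density is positive. Hence $g(\psi_j)$ is a nondegenerate normal variable given $\mathcal G_j$. The distribution $q_{t_j}$ depends only on $\mathcal G_j$ and on randomness independent of $g$. Therefore
$$\mathbb P\big[|q_{t_j}^*(1)-q_{t_j}(1)|\le\eta\big]\le\mathbb E\sup_{c}\mathbb P\big[|\ell(g(\psi_j))-c|\le\eta\ \big|\ \mathcal G_j\big].$$
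The right side does not depend on the times. It tends to zero as $\eta\to0$ by dominated convergence, since the conditional law has no atoms. Choose $\eta_j>0$ to make it at most $1/2$, and then choose increasing times $t_j\ge j\eta_j^{-4}$. By (4), $t_j^{1/2}D_{t_j}\ge2\sqrt j$ with probability at least $1/2$. $\square$
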